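\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\un}{\mathrm{un}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\begin{center}
{\LARGE\bf The Exact Limit of Convex Estimation in High-dimensional Single-index Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Under a Gaussian design, a convex loss can recover the direction of a single-index model without estimating the link. Its accuracy depends on the loss and the penalty, and the best choice has been known only in special cases. We determine the best accuracy for arbitrary links with a nonzero inverse regression curve, and for dense or sparse coefficients, when the dimension is proportional to the sample size. The answer is a scalar variational problem in which convexity appears as two slope constraints. No convex criterion of the fitted values and coefficients exceeds its value. This includes nonsmooth, nonseparable and rank-based criteria, and any tuning over a grid of polynomial size. Conversely, a separable loss and penalty approach this value, and they can be selected without knowing the link or the law of the coefficients. The two bounds agree at all but countably many aspect ratios. We also characterize when the limit equals the Bayes benchmark. The selection rule reads only the newest data batch and satisfies an oracle inequality with leading constant one, which gives an online choice of the Huber parameter.
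\end{abstract}

\noindent{\it Keywords:} Convex M-estimation; High-dimensional data; Huber loss; Lasso; Single-index models; Streaming data.

\section{Introduction}

In a single-index model (SIM), the response depends on the covariates through one linear combination and an unknown link. Li and Duan (1989) showed that, under a linearity condition on the design, the population minimizer of a convex loss is proportional to the true coefficient vector. This fact underlies link-free methods for high-dimensional data; see Plan and Vershynin (2016), Neykov et al.\ (2016) and Eftekhari et al.\ (2021). Han et al.\ (2022) built online Lasso estimators and confidence intervals on it, for a general convex loss. They illustrated their method with the Huber and logistic losses, and left open how to choose the Huber parameter from a stream. Behind that problem is a larger one. If every convex loss targets the right direction, how accurate is the best one, and can it be found without knowing the link?

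When the dimension $p$ is proportional to the sample size $N$, the error of a given convex estimator is well understood; see El Karoui et al.\ (2013), Donoho and Montanari (2016), Thrampoulidis et al.\ (2018), Sur and Cand\`es (2019) and, for SIMs, Bellec (2022). Less is known about the best one. Bean et al.\ (2013) found the optimal loss for linear regression with log-concave errors. Advani and Ganguli (2016) derived optimal losses and penalties for log-concave channels and priors by methods of statistical physics. Taheri et al.\ (2020, 2021) gave lower bounds for linear and binary models, which are attained when a certain candidate loss happens to be convex.

Two works go beyond log-concavity. Celentano and Montanari (2022) proved a lower bound for least squares with general convex penalties, under Gaussian noise and a width condition on the penalty. They showed that a gap to Bayes message passing is governed by log-concavity of the smoothed prior. Feng et al.\ (2024) found the optimal convex loss for linear regression with general errors, in fixed dimension, by projecting the score onto the monotone functions. Neither result covers an unknown link or the joint choice of loss and penalty.

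In this paper we solve the joint problem for Gaussian designs. Our results differ from the above in three respects. (i) The upper and lower bounds match, with no log-concavity, smoothness or monotonicity assumption on the link. (ii) The barrier holds for every criterion that is jointly convex in the fitted values and the coefficients. The criterion may depend on the responses in any way, and no separability, curvature or width condition is needed. (iii) The limit is attained by a procedure that knows neither the link nor the law of the coefficients.

The proof of the barrier applies Gordon's inequality to a sublevel set of the criterion, taken at a median of the optimal value. This is what removes the need for curvature. We borrow two ideas from Celentano and Montanari (2022): a small perturbation toward the truth, and the use of the nonexpansiveness of proximal maps.

Section 2.1 states the model, Section 2.2 gives the limit of convex estimation, and Section 2.3 gives the selection rule. Section 3 works out the unpenalized and penalized cases. Section 4 discusses limitations. All proofs are in the supplementary material at the end.

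\section{Model and methodology}

\subsection{Single-index models}

We observe
\begin{equation}\label{model}
Y_i=f(X_i^\top\beta_0,\epsilon_i)\in\R,\qquad i=1,\dots,N,
\end{equation}
where $f$ is an unknown measurable function and the errors are i.i.d. Neither $f$ nor the error law depends on $N$. Let $\mathbf X$ be the design matrix and $|\cdot|$ the Euclidean norm. Write $(U,Y)$ for a generic copy of $(X_i^\top\beta_0,Y_i)$. The following conditions are used.

\begin{itemize}
\item[(C1)] The $X_i$ are i.i.d.\ $\mathcal N(0,I_p)$ and independent of the errors, and $p/N\to\kappa\in(0,\infty)$.
\item[(C2)] $\beta_0=b/|b|$, where $b$ is independent of the design and the errors. Its entries are i.i.d.\ copies of a sub-Gaussian variable $B$ with $EB=0$ and $EB^2=1$.
\item[(C3)] $T(Y)=E(U\mid Y)$ is not almost surely zero.
\end{itemize}

Condition (C2) includes sparse vectors, since $B$ may have an atom at zero. (If $b=0$, let $\beta_0$ be any fixed unit vector.) Condition (C3) is implicit in the Li--Duan approach: if it fails, Jensen's inequality shows that zero minimizes the population risk of every convex loss. We measure accuracy by $\cos(\beta)=\beta^\top\beta_0/|\beta|$.

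\begin{definition}[Convex criterion]
A convex criterion is a function $\cL(v,\beta)$ from $\R^N\times\R^p$ to $\R\cup\{+\infty\}$ whose sublevel sets are closed and convex. It may depend on $(Y_1,\dots,Y_N)$, on independent random numbers, on $f$ and on the laws of $\epsilon_i$ and $B$, but not otherwise on $\mathbf X$ or $b$. Its estimator $\hat\beta$ minimizes $\beta\mapsto\cL(\mathbf X\beta,\beta)$. The class of all convex criteria is labelled $\pen$. The subclass that depends only on $v$ is labelled $\un$.
\end{definition}

Examples are the Huber, quantile and logistic losses, pairwise and rank-based losses, and the Cox partial likelihood. Any of these may be combined with the Lasso, the group Lasso, SLOPE or convex constraints.

For the class $\un$, a change of basis shows that (C2) and the identity covariance are no restriction. Our results for that class hold for $X_i\sim\mathcal N(0,\Sigma)$ with any unknown $\Sigma\succ0$ and any $\beta_0$ with $\beta_0^\top\Sigma\beta_0=1$. Norms and angles are then those of the inner product given by $\Sigma$.

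\subsection{The best convex estimator}

Let $G$ and $H$ be standard normal, with $G$, $H$, $B$ and $(U,Y)$ independent. For $c\in(0,1)$ put
\[
s=\sqrt{1-c^2},\qquad \omega=cU+sG .
\]
Consider functions $\psi(y,x)$ and $\eta(x)$ that are Lipschitz in $x$. A prime denotes the derivative in $x$. Inside expectations, $\psi$ is evaluated at $(Y,\omega)$ and $\eta$ at $\nu=aB+\zeta H$.

\begin{definition}[Admissible correlation]
A number $c\in(0,1)$ is admissible at $\kappa$ if there are $a\in\R$, $\zeta>0$, $\psi$ and $\eta$, with $E\psi'>0$ and $E\eta'>0$, such that
\begin{gather}
a=cE\psi'-E(U\psi),\qquad \kappa E\psi^2\le\zeta^2,\qquad E(B\eta)=c,\qquad E\eta^2\le1,\label{se}\\
0\le\psi'\le\frac1{\kappa E\eta'},\qquad 0\le\eta'\le\frac1{E\psi'}.\label{slope}
\end{gather}
Let $c_\pen(\kappa)$ be the supremum of the admissible $c$. Let $c_\un(\kappa)$ be the supremum when we also require $\eta(x)=x/E\psi'$. An empty supremum is zero.
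\end{definition}

With equalities throughout, (\ref{se}) is the state evolution of generalized approximate message passing (Rangan, 2011). The constraints (\ref{slope}) are what convexity adds. For the class $\un$ the system reduces to
\begin{equation}\label{unpen}
E(U\psi)=0,\qquad 0\le\psi'\le\kappa^{-1}E\psi',\qquad \kappa E\psi^2\le s^2(E\psi')^2 .
\end{equation}
After normalizing $E\psi'=1$, deciding (\ref{unpen}) for a given $c$ is a convex quadratic program in $\psi$.

Let $\bullet$ stand for either class. Decreasing $\kappa$ relaxes every constraint, so $c_\bullet$ is nonincreasing. Its one-sided limits $c_\bullet(\kappa+)\le c_\bullet(\kappa-)$ therefore agree for all but countably many $\kappa$.

\begin{theorem}\label{T1}
Suppose that (C1)--(C3) hold. Let $c>c_\bullet(\kappa-)$ and $A>0$. Uniformly over convex criteria of class $\bullet$,
\[
P\bigl\{\hat\beta\text{ exists and is unique},\ e^{-N}\le|\hat\beta|\le e^{N},\ |\cos(\hat\beta)|\ge c\bigr\}=O(N^{-A}).
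\]
\end{theorem}

By a union bound, the barrier holds simultaneously for polynomially many criteria. Hence no rule that picks the Huber parameter and the Lasso penalty from such a grid can break it, however the rule uses the data. Some uniqueness requirement is necessary, because $\beta_0$ minimizes a constant criterion. The next theorem shows that the barrier is sharp.

\begin{theorem}\label{T2}
Suppose that (C1)--(C3) hold. For each class there is a countable dictionary of separable convex criteria
\[
\cL(v,\beta)=\frac1N\sum_{i=1}^N\ell_i(v_i)+\frac1p\sum_{j=1}^pR_j(\sqrt p\,\beta_j),
\]
with $R_j=0$ in the class $\un$, that does not depend on $f$, $\kappa$ or the laws of $\epsilon_i$ and $B$. For every $0<c<c_\bullet(\kappa+)$, some member has a unique minimizer with $\cos(\hat\beta)\ge c$, with probability tending to one.
\end{theorem}

The construction is explicit. Up to a small regularization and an independent random shift, a solution of (\ref{se})--(\ref{slope}) gives the loss and the penalty through
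\[
\ell_i'\{x-\kappa(E\eta')\,\psi(Y_i,x)\}=\psi(Y_i,x),\qquad x-(E\psi')\,\eta(x)\in\partial R_j\{\eta(x)\}.
\]
The constraints (\ref{slope}) say exactly that these two relations are monotone. Together, the theorems show that coupling different observations or coefficients in a convex criterion gains nothing asymptotically.

\subsection{Online selection of the loss}

Candidates fitted with different losses estimate different multiples of $\beta_0$, so their validation losses cannot be compared. We compare their directions instead, using the slicing idea of Li (1991).

\medskip
\noindent{\bf Algorithm 1.} Online selection.
\begin{enumerate}
\item Take nonzero candidates $\hat\beta_1,\dots,\hat\beta_L$ computed from earlier batches, and a partition of $\R$ into $M$ intervals.
\item Read a new batch of size $n$, with design matrix $\mathbf X_*$. Let $\Pi$ be the projection of $\R^n$ that averages over observations whose responses lie in the same interval.
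\item Output the candidate $\hat\beta_{\hat k}$ that maximizes $Q(\beta)=|\Pi\mathbf X_*\beta|^2/|\mathbf X_*\beta|^2$.
\item Use the batch to update the candidates, if desired, and discard it.
\end{enumerate}

Besides the interval counts, the rule stores $M+1$ sums per candidate. Its guarantee needs no condition on $p$ or on sparsity. Write $\sin(\beta)=\{1-\cos^2(\beta)\}^{1/2}$.

\begin{theorem}\label{T3}
Let (\ref{model}) hold with $X_i\sim\mathcal N(0,\Sigma)$ independent of the errors and $\beta_0^\top\Sigma\beta_0=1$. Measure angles in the inner product given by $\Sigma$. There is an absolute constant $C$ such that, for $0<\delta<1/2$, with probability at least $1-\delta$,
\[
\sin(\hat\beta_{\hat k})\le\min_{k\le L}\sin(\hat\beta_k)+\frac{C}{Q(\beta_0)}\sqrt{\frac{M+\log(L/\delta)}{n}} .
\]
\end{theorem}

Under (C3), $Q(\beta_0)$ has a positive limit for a fine enough fixed partition. For example, run the online Lasso of Han et al.\ (2022) with $L$ values of the Huber parameter. Suppose that $\beta_0$ has $s_0$ nonzero entries and the best error is of order $(s_0\log p/N)^{1/2}$. The remainder is then negligible once $n\gg N\log(2L)/(s_0\log p)$. This answers their question for estimation error under Gaussian designs. Applied to our dictionary, the rule reaches the limit of Section 2.2.

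\begin{corollary}\label{C1}
Suppose that (C1)--(C3) hold. Apply Algorithm 1 to the last $\lceil\sqrt N\rceil$ observations. As candidates use the first $\lceil\log N\rceil$ members of the dictionary, fitted to the other observations, omitting zero or undefined fits. Use nested partitions with $M=O(\log N)$ that generate the Borel sets. Then $|\cos(\hat\beta_{\hat k})|\ge c_\bullet(\kappa+)-o_P(1)$.
\end{corollary}

\section{Examples}

We now identify when the slope constraints matter. One more condition is convenient.
\begin{itemize}
\item[(C4)] Given $U=u$, the response has a density $q(y\mid u)$ with respect to some measure. It is absolutely continuous in $u$, and $\mathcal I=E\{\partial_u\log q(Y\mid U)\}^2<\infty$.
\end{itemize}
Define
\[
m(Y,\omega)=s^{-1}E(U-c\omega\mid Y,\omega),\qquad \mu(c)=Em^2,\qquad V(Y,\omega)=\Var(U\mid Y,\omega).
\]

\subsection{Huber loss and other unpenalized criteria}

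Let $J^*$ be the supremum of $\{E\psi'(Y,U)\}^2/E\psi(Y,U)^2$. It is taken over nonzero square-integrable $\psi$ with a continuous, bounded, nonnegative derivative in $u$ and with $E\{U\psi(Y,U)\}=0$.

\begin{corollary}\label{C2}
Suppose that (C3) holds and $\kappa<1$.

(a) We have $1-c_\un^2(\kappa)\ge\kappa c_\un^2(\kappa)/J^*$, and $\{1-c_\un^2(\kappa)\}/\kappa\to1/J^*$ as $\kappa\to0$.

(b) Under (C4), $c_\un(\kappa)\le c_1$, where $c_1$ is the largest root in $(0,1)$ of
\[
\kappa\{s^2+c^2/\mu(c)\}=1 .
\]
Equality holds if $V\le s^2/(1-\kappa s^2)$ almost surely at $c=c_1$. This is the case whenever $u\mapsto\log q(y\mid u)-\kappa u^2/2$ is concave for every $y$.
\end{corollary}

The quantity $J^*$ is the SIM analogue of the antitonic information of Feng et al.\ (2024). It also governs the sparse online intervals of Han et al.\ (2022). Take a Gaussian design, a smooth loss $l$ with population minimizer $k_1\beta_0$, and a coordinate $j$ with $\beta_{0,j}=0$. Their asymptotic variance divided by $k_1^2$ is then $(\Sigma^{-1})_{jj}E\psi^2/(E\psi')^2$, where $\psi(y,u)=k_1l'(y,k_1u)$. So $(\Sigma^{-1})_{jj}/J^*$ is the infimum of that variance over such losses.

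Part (b) shows that a larger dimension weakens the log-concavity requirement. Suppose $Y=h(U+\epsilon)$, where $h$ is strictly increasing and $\epsilon$ has the $t(3)$ distribution. The second derivative of the log density of $\epsilon$ is $4(x^2-3)/(x^2+3)^2\le1/6$. Thus the slope constraints are inactive for $1/6\le\kappa<1$, although the model is not log-concave. As a check, for $Y=U+\sigma\epsilon$ with standard normal $\epsilon$, part (b) gives $s^2/c^2=\sigma^2\kappa/(1-\kappa)$. This is the error of least squares.

\subsection{Logistic Lasso and other penalized criteria}

Let $\gamma(c)=\mu(c)/(\kappa s^2)$ and $\mmse(\gamma)=E\Var(B\mid B+\gamma^{-1/2}H)$. Let $c_0$ be the largest root in $(0,1)$ of
\[
c^2=1-\mmse\{\gamma(c)\}.
\]
This is the fixed-point equation of Bayes message passing, which knows the link and the law of $B$. When the root is unique, it is the Bayes-optimal correlation in the setting of Barbier et al.\ (2019). We use that fact only for interpretation.

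\begin{corollary}\label{C3}
Suppose that (C2)--(C4) hold. Consider the following two properties at $c=c_0$:
\begin{itemize}
\item[(i)] $x\mapsto E\,q(y\mid cx+sG)$ is log-concave for almost every $y$;
\item[(ii)] $B+\gamma(c)^{-1/2}H$ has a log-concave density.
\end{itemize}
If both hold, then $c_\pen(\kappa)=c_\pen(\kappa-)=c_0$. If either fails, then $c_\pen(\kappa-)<c_0$.
\end{corollary}

Property (ii) is the condition found by Celentano and Montanari (2022) for least squares, and (i) is its counterpart for the link. A failure of one cannot be repaired by changing the other part of the criterion.

The logistic model satisfies (i). If $B$ has an atom at zero, then (ii) fails for all small $\kappa$. Indeed $\gamma(c_0)\to\infty$ as $\kappa\to0$, and weak limits of log-concave laws are log-concave. Every convex estimator covered by Theorem \ref{T1} then falls strictly short of $c_0$. The best one reaches $c_\pen(\kappa)$ at every continuity point.

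\section{Discussion}

We have determined how well a single convex program can estimate a single-index direction in proportional dimension, and how to reach that accuracy without knowing the link.

Several limitations remain. First, the design is Gaussian, and the penalized result uses identity covariance and i.i.d.\ coefficients. Theorems \ref{T1} and \ref{T2} do not cover $p/N\to\infty$. Second, the limit is left undetermined between $c_\bullet(\kappa+)$ and $c_\bullet(\kappa-)$ at jumps of $c_\bullet$. Third, the barrier does not apply to iterated procedures, in which one fit defines the next criterion. Nor do we prove that $c_1$ bounds nonconvex estimators. Finally, Algorithm 1 is online, but the dictionary members in Corollary \ref{C1} are fitted offline. Whether a one-pass update can reach the same limit is open.

\section*{Supplementary Material}

\subsection*{S1. Notation and two lemmas}

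For vectors in $\R^N$ or $\R^p$, $\ip{x}{x'}$ is the \emph{average} of the coordinatewise products, and $\|x\|^2=\ip xx$. Put
\[
\theta=\sqrt p\,\beta,\qquad\bar b=\sqrt p\,\beta_0,\qquad\alpha=\ip\theta{\bar b},\qquad\theta_\perp=\theta-\alpha\bar b .
\]
We regard a criterion as a function of $(v,\theta)$, minimized over the subspace $\Gamma=\{(\mathbf X\theta/\sqrt p,\theta):\theta\in\R^p\}$. Let $\mathbf U=\mathbf X\beta_0$ and $\mathbf Y=(Y_i)$. We may write $\mathbf X\theta/\sqrt p=\alpha\mathbf U+Z\theta_\perp/\sqrt p$, where $Z$ is a standard Gaussian matrix independent of $(\mathbf U,\mathbf Y,b)$. Let $\mathbf G\in\R^N$ and $\mathbf H\in\R^p$ be further independent standard Gaussian vectors. Define
\[
\Delta(v,\theta,\sigma)=\|\alpha\mathbf U+\sigma\mathbf G-v\|-\sqrt\kappa\,\ip{\mathbf H}{\theta_\perp},\qquad
\Ball=\{(v,\theta):\|v\|\le K,\ \|\theta\|\le K\},
\]
where $K$ is a large constant. ``With overwhelming probability'' (w.o.p.) means with probability $1-O(N^{-A})$ for every $A$.

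We use Gordon's (1988) inequality in the form of Thrampoulidis et al.\ (2015). Let $x$ and $u$ be continuous functions of indices $i$ and $j$, respectively, which range over compact sets, and let $h(i,j)$ be continuous. Then for every $t$,
\begin{equation}\label{gordon}
P\Bigl\{\min_i\max_j(u^\top Zx+h)\le t\Bigr\}\le2P\Bigl\{\min_i\max_j\bigl(|x|\,u^\top\mathbf G-|u|\,\mathbf H^\top x+h\bigr)\le t\Bigr\}.
\end{equation}

\begin{lemma}\label{L1}
Condition on $(\mathbf U,\mathbf Y,b)$ with $\|\mathbf U\|\le2$. Fix $A$, and let $\cS\subset\Ball$ be compact and independent of $Z$.

(a) If $\Gamma$ meets $\cS$ with probability at least $N^{-A}$, then w.o.p.\ $\min_{\cS}\Delta(v,\theta,\|\theta_\perp\|)\le o(1)$.

(b) Let $\cS$ be convex. Suppose that, with probability at least $N^{-A}$, the set $\Gamma\cap\cS$ is empty or is a single nonzero point. Then w.o.p.\ $\Delta(v,\theta,\sigma)\ge-o(1)$ for all $(v,\theta)\in\cS$ and $\|\theta_\perp\|\le\sigma\le K$.
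\end{lemma}

\noindent{\it Proof.} Both minima of $\Delta$ are $O(N^{-1/2})$-Lipschitz functions of $(\mathbf G,\mathbf H)$. By Gaussian concentration, it suffices to prove each conclusion with probability at least a constant times $N^{-A}$. Replacing $p/N$ by $\kappa$ costs $o(1)$ w.o.p. Let
\[
\Phi=\min_{\cS}\max_{\|u\|\le1}\ip u{\alpha\mathbf U+Z\theta_\perp/\sqrt p-v}.
\]
Then $\Phi=0$ exactly when $\Gamma$ meets $\cS$, and (a) follows from (\ref{gordon}) with $t=0$.

For (b), append an independent Gaussian row to $\mathbf X$ and a zero coordinate to $v$. A given nonzero $\theta$ almost surely violates the new constraint. So the enlarged problem has $\Phi>0$ with probability at least $N^{-A}$. By convexity we may exchange the minimum and the maximum. Apply (\ref{gordon}) to $-\Phi$ and let $t\uparrow0$. With probability at least $N^{-A}/2$, some $u\neq0$ makes the comparison objective positive on all of $\cS$. Normalize $u$ and drop its extra coordinate, which contributes $o(1)$ w.o.p. We obtain $\|u\|\le1$ and
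\begin{equation}\label{cert}
\ip u{\alpha\mathbf U+\|\theta_\perp\|\mathbf G-v}-\sqrt\kappa\ip{\mathbf H}{\theta_\perp}\ge-o(1)\quad\text{on }\cS .
\end{equation}
If $\ip u{\mathbf G}\ge0$, we may increase $\|\theta_\perp\|$ to $\sigma$ in (\ref{cert}), and the conclusion follows. If $\ip u{\mathbf G}<0$, draw an independent copy $\mathbf G'$. With probability $1/2$ we have $\ip u{\mathbf G'}\ge0$. Then (\ref{cert}), and hence the conclusion, holds for $(\mathbf G',\mathbf H)$, which has the same law as $(\mathbf G,\mathbf H)$. \qed

\medskip
Now fix a criterion, conditioning on its random numbers. Let $\mathcal R$ be the set of the $O(N^2)$ integer powers of $1+1/N$ in $[e^{-N}/2,e^N]$. For $t\in\R$ and $r\in\mathcal R$ put
\[
\cC_{t,r}=\{(v,\theta):\cL(rv,r\theta)\le t\}.
\]

\begin{lemma}\label{L2}
Let $z$ range over a fixed compact subset of $\R^4\times(0,\infty)^2$, and let $(t,r)$ range over the pairs for which $\cC_{t,r}$ meets $\Ball$. Let $(v,\theta)$ minimize
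\[
z_5\|v-z_1\mathbf U-z_2\mathbf G\|^2+z_6\|\theta-z_3b-z_4\mathbf H\|^2
\]
over $\cC_{t,r}$, and put $d=z_1\mathbf U+z_2\mathbf G-v$. Then w.o.p., simultaneously for all $(t,r,z)$, each of
\[
\ip d{\mathbf U},\quad\ip d{\mathbf G},\quad\|d\|^2,\quad\ip\theta b,\quad\ip\theta{\mathbf H},\quad\|\theta\|^2
\]
is within $o(1)$ of its conditional expectation given $\mathbf Y$.
\end{lemma}

\noindent{\it Proof.} Let $D^2$ be the minimum value. Given $\mathbf Y$, the coordinates of $(\mathbf U,\mathbf G,b,\mathbf H)$ are independent. Being a distance to a convex set, $D$ is a convex $O(N^{-1/2})$-Lipschitz function of them.

Clip all coordinates at $\pm\log N$. W.o.p.\ this changes no coordinate. By Markov's inequality it also changes the conditional moments of $D$ by $o(1)$, w.o.p.\ over $\mathbf Y$. Talagrand's inequality for convex Lipschitz functions (Boucheron et al., 2013, Chapter 7) bounds the probability of a deviation $x$ of the clipped $D$ by $C\exp\{-Nx^2/(C\log^2N)\}$.

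Fix $r$ and a point $z$ of an $N^{-1}$-net. Then $D$ is monotone in $t$ and has bounded conditional mean. Split the range of $t$ into $O(N)$ intervals, possibly single points, on each of which this mean varies by at most $1/N$. The supremum and infimum of $D$ over such an interval are monotone limits of convex Lipschitz functions, so they concentrate too. A union bound gives
\[
\sup_{t,r,z}|D^2-E(D^2\mid\mathbf Y)|=o(1)\quad\text{w.o.p.}
\]

The minimizer is Lipschitz in $z$, with a constant polynomial in $\|\mathbf U\|,\|\mathbf G\|,\|b\|,\|\mathbf H\|$. Hence w.o.p.\ both $D^2$ and $E(D^2\mid\mathbf Y)$ have $O(1)$-Lipschitz gradients in $z$. Apply the last display on a slightly larger compact set. Difference quotients then show that the two gradients differ by $o(1)$.

Put $d_2=z_3b+z_4\mathbf H-\theta$. The six partial derivatives of $D^2$ are
\[
2z_5\ip d{\mathbf U},\quad2z_5\ip d{\mathbf G},\quad2z_6\ip{d_2}b,\quad2z_6\ip{d_2}{\mathbf H},\quad\|d\|^2,\quad\|d_2\|^2 .
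\]
Since $\|b\|^2$, $\ip b{\mathbf H}$ and $\|\mathbf H\|^2$ concentrate, the claim follows. \qed

\subsection*{S2. Proof of Theorem \ref{T1}}

Both classes are closed under $\beta\mapsto-\beta$, so we may replace $|\cos|$ by $\cos$. We may also assume $c<1$. Suppose that, along a subsequence, some criteria give the resulting event probability at least $N^{-A}$. We show that $c\le c_\bullet(\kappa-)$.

Put $\alpha_0=1/c$ and fix a small $\delta>0$. Constants $C$ and $O(\delta)$ do not depend on $\delta$ or $N$, while $o(1)$ terms refer to fixed $\delta$. The exponent $A$ may increase from line to line. We work on the event that $\|\mathbf U\|,\|\mathbf G\|,\|\mathbf H\|\le2$, $\|b\|=1+o(1)$ and $\ip{\mathbf H}{\bar b}=o(1)$, which holds w.o.p.

\medskip
\noindent{\it Step 1: choosing a sublevel set.} For a set of $(\mathbf U,\mathbf Y,b)$ of probability at least $N^{-A}$, there is $r\in\mathcal R$ with the following property. The event of the theorem, intersected with $\{1\le|\hat\beta|/r\le1+1/N\}$, has conditional probability at least $N^{-A}$. Let $t$ be a median of the optimal value given this intersection, and put $\cC=\cC_{t,r}$.

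When the optimal value is at most $t$, the rescaled minimizer lies in $\Gamma\cap\cC$. It lies in $\Ball$ w.o.p., and it satisfies
\begin{equation}\label{ball}
(\alpha-\alpha_0)^2+\|\theta_\perp\|^2=\|\theta\|^2-2\alpha_0\alpha+\alpha_0^2\le\alpha_0^2-1+N^{-2}.
\end{equation}
When the optimal value is at least $t$, uniqueness shows that $\Gamma\cap\cC$ is empty or a single nonzero point. So both parts of Lemma \ref{L1} apply. W.o.p.\ over $(\mathbf G,\mathbf H)$:
\begin{itemize}
\item some point of $\cC\cap\Ball$ satisfies (\ref{ball}) and $\Delta(v,\theta,\|\theta_\perp\|)\le o(1)$;
\item $\Delta(v,\theta,\sigma)\ge-o(1)$ for all $(v,\theta)\in\cC\cap\Ball$ and $\|\theta_\perp\|\le\sigma\le K$.
\end{itemize}

\medskip
\noindent{\it Step 2: a stationary point.} Put $d=\alpha\mathbf U+\sigma\mathbf G-v$. Minimize the convex function
\[
F=(\|d\|^2+\delta^4)^{1/2}-\sqrt\kappa\ip{\mathbf H}{\theta_\perp}+\frac\delta2\{(\alpha-\alpha_0)^2+\sigma^2\}+\frac{\delta^2}2\|\theta_\perp\|^2
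\]
over $(v,\theta)\in\cC\cap\Ball$ and $(\|\theta_\perp\|^2+\delta^4)^{1/2}\le\sigma\le K$. The first fact of Step 1 gives $\min F\le\delta(\alpha_0^2-1)/2+C\delta^2$. By the second fact, the minimizer satisfies
\[
(\alpha-\alpha_0)^2+\sigma^2\le\alpha_0^2-1+C\delta .
\]
Equivalently, $\alpha^2+\sigma^2+1-C\delta\le2\alpha_0\alpha$. Therefore
\begin{equation}\label{angle}
\frac{\alpha}{(\alpha^2+\sigma^2)^{1/2}}\ge c\,(1-C\delta)^{1/2},\qquad C^{-1}\le\alpha\le C,\qquad\delta^2\le\sigma\le C .
\end{equation}
Also $\|d\|\le C$. These constants do not depend on $K$, so the constraints involving $K$ are inactive when $K$ is large.

Let $\varrho=(\|d\|^2+\delta^4)^{1/2}$ and $\varphi=d/\varrho$. Stationarity in $\sigma$ shows that the lower constraint on $\sigma$ has multiplier $\ip\varphi{\mathbf G}+\delta\sigma\ge0$. Put
\[
w=\delta+\delta^2+\ip\varphi{\mathbf G}/\sigma\in[\delta^2,C\delta^{-2}].
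\]
The negative gradient of the Lagrangian is $\varphi$ in $v$. In $\theta$ it is
\[
\sqrt\kappa\,\mathbf H_\perp+\{w\alpha-\ip\varphi{\mathbf U}-\delta(\alpha-\alpha_0)\}\bar b-w\theta=ab+\sqrt\kappa\,\mathbf H-w\theta,
\]
where $\mathbf H_\perp=\mathbf H-\ip{\mathbf H}{\bar b}\bar b$ and the equality defines $a$. This pair lies in the normal cone of $\cC$ at $(v,\theta)$. Hence $(v,\theta)$ is the minimizer over $(\tilde v,\tilde\theta)\in\cC$ of
\begin{equation}\label{proj}
\varrho^{-1}\|\tilde v-\alpha\mathbf U-\sigma\mathbf G\|^2+w\|\tilde\theta-(ab+\sqrt\kappa\,\mathbf H)/w\|^2 ,
\end{equation}
with the scalars held fixed. We also have the relations
\begin{equation}\label{rel}
\begin{gathered}
\|\varphi\|^2\le1,\qquad\ip\varphi{\mathbf G}/\sigma=w-\delta-\delta^2,\qquad w\alpha-\ip\varphi{\mathbf U}=a+O(\delta),\\
\ip\theta b=\alpha+o(1),\qquad\|\theta\|^2\le\alpha^2+\sigma^2-\delta^4,\qquad\sqrt\kappa\ip\theta{\mathbf H}\le\varrho+o(1).
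\end{gathered}
\end{equation}
The last one is the second fact of Step 1.

\medskip
\noindent{\it Step 3: passing to scalar functions.} The scalars $(\alpha,\sigma,a,\varrho,w)$ lie in a compact set that depends only on $\delta$. Cover it by cells of diameter $1/N$. For one cell, there is an event $\cE$ of probability at least $N^{-A}$ on which the scalars lie in that cell and Steps 1--2 and Lemma \ref{L2} hold. We may also require $N^{-1}\sum_iE(U_i^4\mid Y_i)\le C$ on $\cE$. Replace the scalars by a fixed point of the cell that satisfies (\ref{angle}).

Given $\mathbf Y$, draw a conditionally independent copy of $(\mathbf U,\mathbf G,b,\mathbf H)$. Recompute $\varphi$ and $\theta$ from (\ref{proj}) with this copy and the same $\cC$. By Lemma \ref{L2}, the new quantities satisfy (\ref{rel}) in expectation given $\cE$, up to $o(1)$. In this step, $\omega=\alpha U+\sigma G$ and $\nu=aB+\sqrt\kappa H$.

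A projection onto a convex set is firmly nonexpansive. So, with all other inputs fixed, $\varphi_i$ is a nondecreasing $\varrho^{-1}$-Lipschitz function of its own input $\omega_i$. Likewise $\theta_j$ is a nondecreasing $w^{-1}$-Lipschitz function of $\nu_j$. Let $I$ and $J$ be independent uniform indices, and define
\[
\psi_0(y,x)=E(\varphi_I\mid\cE,\,Y_I=y,\,\omega_I=x),\qquad\eta_1(x)=E(\theta_J\mid\cE,\,\nu_J=x).
\]
Given $Y_I$, the new pair $(U_I,G_I)$ is independent of $\cE$, $\cC$ and the other inputs. The new pair $(b_J,H_J)$ is independent of everything else. Hence $\psi_0$ and $\eta_1$ inherit the slope bounds. They preserve the expected inner products in (\ref{rel}), and by Jensen's inequality they do not increase the second moments.

Given $\cE$, the law of $Y_I$ has a density $\pi$ with respect to the law of $Y$. Apply Hoeffding's inequality to $N^{-1}\sum_i1\{\pi(Y_i)>1\}$. Since $P(\cE)\ge N^{-A}$, we get $E(\pi-1)_+=o(1)$. As $E(\pi U^4)\le C$, also $E\{(\pi-1)_+U^2\}=o(1)$.

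Put $\psi_1=\min(\pi,1)\psi_0$. Then $E\psi_1^2\le E(\pi\psi_0^2)$, and
\[
|E(U\psi_1)-E(\pi U\psi_0)|\le\{E(\pi\psi_0^2)\}^{1/2}\,[E\{(\pi-1)_+U^2\}]^{1/2}=o(1).
\]
The same bound holds with $G$ in place of $U$. Stein's identity gives $E(G\psi_1)=\sigma E\psi_1'$ and $E(H\eta_1)=\sqrt\kappa E\eta_1'$. We conclude that $0\le\psi_1'\le1/\varrho$, $0\le\eta_1'\le1/w$, and
\begin{gather*}
E\psi_1^2\le1+o(1),\qquad E\psi_1'=w-\delta-\delta^2+o(1),\qquad w\alpha-E(U\psi_1)=a+O(\delta),\\
E(B\eta_1)=\alpha+o(1),\qquad E\eta_1^2\le\alpha^2+\sigma^2-\delta^4+o(1),\qquad\kappa E\eta_1'\le\varrho+o(1).
\end{gather*}

\medskip
\noindent{\it Step 4: removing the errors.} Let $\lambda=\alpha/E(B\eta_1)=1+o(1)$ and $\eta=\lambda\eta_1$. For large $N$ we have $E(B\eta)=\alpha$ and $E\eta^2\le\alpha^2+\sigma^2$. Since $EB=0$, the function $\eta$ is not constant, so $E\eta'>0$. Put
\[
\psi(y,x)=\psi_1(y,x)+\lambda_1x+\lambda_2T(y).
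\]
Choose $\lambda_1=\delta+\delta^2+o(1)$ so that $E\psi'=w/\lambda$. Then choose $\lambda_2$ so that $\alpha E\psi'-E(U\psi)=a$. By (C3), $E\{UT(Y)\}=ET^2>0$, so this is possible with $\lambda_2=O(\delta)$. Since $\delta^2\le\varrho\le C$,
\[
E\psi^2\le1+C\delta,\qquad0\le\psi'\le\frac{1+C\delta}{\kappa E\eta'},\qquad0\le\eta'\le\frac1{E\psi'} .
\]
Finally let $\rho=(\alpha^2+\sigma^2)^{1/2}$. Replace $\psi(y,x)$ by $\psi(y,\rho x)$ and $\eta$ by $\eta/\rho$. With $\zeta=\sqrt\kappa$, this shows that $\alpha/\rho$ is admissible at $\kappa/(1+C\delta)$.

In the class $\un$, the set $\cC$ does not constrain $\theta$. Then $\eta_1(x)=x/w$, so $\eta(x)=x/E\psi'$ as required. In both classes, (\ref{angle}) gives
\[
c\,(1-C\delta)^{1/2}\le c_\bullet\{\kappa/(1+C\delta)\}.
\]
Letting $\delta\downarrow0$ yields $c\le c_\bullet(\kappa-)$, a contradiction. \qed

\subsection*{S3. Proof of Theorem \ref{T2}}

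It suffices to approach each $c$ that is admissible at some $\kappa'>\kappa$. Take a corresponding solution $(a,\zeta,\psi,\eta)$. In the class $\un$, increase $\zeta$ until $E\eta^2=1$.

\medskip
\noindent{\it Construction.} Put $\varrho=\kappa E\eta'$. For a small $\delta>0$, replace $\psi$ by
\[
(1-\delta)\psi(y,x)+\delta w_0x-\delta a\,T(y)/ET^2 ,
\]
where $w_0=E\psi'$ in the class $\un$ and $w_0=E\psi'/2$ in the class $\pen$. This leaves $cE\psi'-E(U\psi)=a$ unchanged. Let $w=E\psi'$ for the new $\psi$. Since $\kappa<\kappa'$, for small $\delta$ we have
\[
\kappa E\psi^2<\zeta^2,\qquad0<\inf\psi'\le\sup\psi'<1/\varrho .
\]
Moreover $\sup\eta'<1/w$ in the class $\pen$, and $\eta(x)=x/w$ in the class $\un$.

Draw independent $\xi_i\sim\mathcal N(0,\zeta^2/\kappa-E\psi^2)$ and $\xi_j'\sim\mathcal N(0,1-E\eta^2)$. Put $\psi_i(x)=\psi(Y_i,x)+\xi_i$ and $\eta_j(x)=\eta(x)+\xi_j'$. Define the loss and the penalty by
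\[
\ell_i'\{x-\varrho\psi_i(x)\}=\psi_i(x),\qquad x-w\eta_j(x)\in\partial R_j\{\eta_j(x)\}\qquad(x\in\R),
\]
with $\ell_i(0)=0$ and $R_j\{\eta_j(0)\}=0$. Both graphs are maximal monotone, so they define closed convex functions. The second derivative of $\ell_i$ lies between two positive constants; call the lower one $\mu_0$. The penalty is strongly convex in the class $\pen$. It is zero in the class $\un$, where (\ref{unpen}) forces $\kappa<\kappa'\le1$. In both cases the minimizer is almost surely unique for large $N$.

\medskip
\noindent{\it A reference point.} Put $\omega_i=cU_i+sG_i$ and $\nu_j=ab_j+\zeta H_j$, and define
\[
\psi_i^*=\psi_i(\omega_i),\qquad v^*=\omega-\varrho\psi^*,\qquad\theta_j^*=\eta_j(\nu_j).
\]
Then $(\psi^*,\nu-w\theta^*)$ is a subgradient of $\cL$ at $(v^*,\theta^*)$. By the law of large numbers and Stein's identity, in probability,
\begin{gather*}
\|\psi^*\|\to\zeta/\sqrt\kappa,\qquad\ip{\psi^*}{\mathbf U}\to cw-a,\qquad\ip{\psi^*}{\mathbf G}\to sw,\\
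\ip{\theta^*}{\bar b}\to c,\qquad\|\theta_\perp^*\|\to s,\qquad\ip{\theta^*}{\mathbf H}\to\zeta\varrho/\kappa .
\end{gather*}
Also $\cL(v^*,\theta^*)$ converges to a finite constant $L_\infty$, and $\Delta(v^*,\theta^*,\|\theta^*_\perp\|)\to0$.

Fix a small $\delta_0>0$ and let $\cS=\{\cL\le L_\infty+\delta_0\}\cap\Ball$. For a small constant $\delta_1>0$, the point $(v^*+\delta_1\varrho\psi^*,\theta^*)$ lies in $\cS$ with probability tending to one. Its value of $\Delta$ tends to $-\delta_1\varrho\zeta/\sqrt\kappa<0$. By Lemma \ref{L1}(b), $\Gamma$ meets $\cS$ with probability tending to one.

\medskip
\noindent{\it Localization.} Take any $(v,\theta)\in\cS$. Put $\sigma=\|\theta_\perp\|$ and $d=\alpha\mathbf U+\sigma\mathbf G-v$, and suppose $\Delta(v,\theta,\sigma)\le o(1)$. Uniformly over such points,
\begin{align*}
\ip{\psi^*}v+\ip{\nu-w\theta^*}\theta
&=w\{\alpha c+\sigma s-\ip{\theta^*}\theta\}+\zeta\ip{\mathbf H}{\theta_\perp}-\ip{\psi^*}d+o_P(1)\\
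&\ge\|\psi^*\|\,\|d\|-\ip{\psi^*}d-o_P(1).
\end{align*}
The inequality uses Cauchy--Schwarz for the term in braces and $\Delta\le o(1)$ for the next term. At $(v^*,\theta^*)$ the left side is $o_P(1)$. The subgradient inequality therefore gives
\[
\frac{\mu_0}2\|v-v^*\|^2+\|\psi^*\|\,\|d\|-\ip{\psi^*}d\le\delta_0+o_P(1).
\]
So $v$ is within $C\sqrt{\delta_0}$ of $v^*$, and $d$ is within $C\sqrt{\delta_0}$ of a multiple of $\psi^*$. Hence
\[
(\alpha-c)\mathbf U+(\sigma-s)\mathbf G=v-v^*+d-\varrho\psi^*
\]
is within $C\sqrt{\delta_0}$ of a multiple of $\psi^*$. The limiting Gram matrix of $(\mathbf U,\mathbf G,\psi^*)$ is nonsingular, because $\xi_i$ has positive variance. It follows that $|\alpha-c|+|\sigma-s|\le C\sqrt{\delta_0}$.

By Lemma \ref{L1}(a), with probability tending to one $\Gamma$ misses the part of $\cS$ where $|\alpha-c|+|\|\theta_\perp\|-s|\ge2C\sqrt{\delta_0}$. The minimizer of $\cL$ over $\Gamma\cap\Ball$ lies in $\cS$, so it is interior to $\Ball$ for large $K$. By convexity it is the global minimizer. Thus $\cos(\hat\beta)\ge c-C'\sqrt{\delta_0}$ with probability tending to one.

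\medskip
\noindent{\it The dictionary.} The criterion is specified by $\psi$, $\eta$, $\varrho$, $w$ and the two variances. Let the dictionary consist of all specifications of the following form, subject to the slope conditions of the construction. The numbers are rational. The function $\eta$ is piecewise linear with rational data. The function $\psi$ is piecewise linear in $x$ with rational data, and is a step function of $y$ with rational breakpoints. In the class $\un$ we take $\eta(x)=x/w$ and $\xi_j'=0$.

These specifications approximate the one above in $L^2$, with slopes staying uniformly inside the required ranges. Each limit used above, other than the constant $L_\infty$, is an $L^2$ inner product or norm. For a close enough member, define $L_\infty$ as its own limit. Every $o_P(1)$ term is then replaced by an error that is as small as we like compared with $\delta_0$ and $\delta_1$, and the same argument applies. Since $\delta_0$ is arbitrary, the theorem follows. \qed

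\subsection*{S4. Proofs of Theorem \ref{T3} and Corollary \ref{C1}}

Condition on the candidates and on $\beta_0$. Normalize the candidates to unit $\Sigma$-norm, and let $c_k$ and $s_k$ be their cosines and sines. On the new batch,
\[
W_k=\mathbf X_*\hat\beta_k=c_k\mathbf U+s_k\mathbf G_k ,
\]
where $\mathbf G_k$ is standard Gaussian and independent of $(\mathbf U,\mathbf Y)$. Put $Q_0=Q(\beta_0)$ and $\chi^2=\{M+\log(L/\delta)\}/n$. We may assume that $\chi$ is small, since otherwise the bound is trivial. Because $\|\Pi\mathbf U\|^2=Q_0\|\mathbf U\|^2$,
\[
Q(\hat\beta_k)-Q_0=\frac{2c_ks_k\ip{\Pi\mathbf U-Q_0\mathbf U}{\mathbf G_k}+s_k^2(\|\Pi\mathbf G_k\|^2-Q_0\|\mathbf G_k\|^2)}{\|W_k\|^2}.
\]
Gaussian and chi-squared tail bounds give the following with probability at least $1-\delta$, for all $k$. The inner product is $O(\chi)$, $\|\Pi\mathbf G_k\|^2=O(\chi^2)$, and both $\|\mathbf G_k\|^2$ and $\|W_k\|^2$ are $1+O(\chi)$. Hence
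\[
|Q(\hat\beta_k)-Q_0+Q_0s_k^2|\le C\chi s_k .
\]
Since $Q(\hat\beta_{\hat k})\ge Q(\hat\beta_k)$, we get $Q_0(s_{\hat k}^2-s_k^2)\le C\chi(s_{\hat k}+s_k)$. This proves Theorem \ref{T3}.

For Corollary \ref{C1}, (C3) and martingale convergence give a fixed partition in the sequence on which the conditional mean of $U$ is not zero. Refining a partition increases $Q_0$, so $Q_0$ is bounded below in probability. Also $\chi\to0$ with $\delta=1/N$, and the training sample has the same limiting ratio $\kappa$. Each dictionary member is eventually a candidate, so Theorems \ref{T2} and \ref{T3} give the claim. \qed

\subsection*{S5. Proofs of Corollaries \ref{C2} and \ref{C3}}

Put $e=(U-c\omega)/s$, so that $m=E(e\mid Y,\omega)$ and $E(m\omega)=0$. Stein's identity and differentiation of the conditional mean give
\begin{equation}\label{ids}
cE\psi'-E(U\psi)=-\frac{E(\psi m)}s,\qquad m'=\frac cs\Bigl(\frac V{s^2}-1\Bigr),\qquad EV=s^2(1-\mu).
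\end{equation}
The function $\mu$ is continuous on $[0,1)$. It is positive by (C3), since $E(m\mid Y)=sT(Y)$. Under (C4), integration by parts gives $m=sE\{\partial_u\log q(Y\mid U)\mid Y,\omega\}$, so $\mu\le s^2\mathcal I$. Comparing the two sides of each defining equation near $0$ and $1$ shows that $c_0$ and $c_1$ exist in $(0,1)$.

\medskip
\noindent{\it Proof of Corollary \ref{C2}.} (a) Suppose $\psi$ satisfies (\ref{unpen}), and let $\bar\psi(y,u)=E\psi(y,cu+sG)$. Then $E(U\bar\psi)=0$, $E\bar\psi'=cE\psi'$ and $E\bar\psi^2\le E\psi^2$. Hence $J^*\ge\kappa c^2/s^2$, which is the first claim.

Conversely, take $\psi$ as in the definition of $J^*$, with ratio $J>0$, and set $s^2=(1+\delta)\kappa/J$. As $\kappa\to0$, the moments of $\psi$ and $\psi'$ at $(Y,\omega)$ converge to those at $(Y,U)$. Adding $o(1)\,T(y)$ restores $E(U\psi)=0$, and then (\ref{unpen}) holds for small $\kappa$. This gives the limit.

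(b) Normalize $E\psi'=1$. Then $E(U\psi)=0$ gives $E(\psi\omega)=s^2$ and $E(\psi m)=-cs$. By Bessel's inequality,
\[
E\psi^2\ge s^2(s^2+c^2/\mu),\qquad\text{with equality for }\psi=s^2x-(cs/\mu)\,m .
\]
So (\ref{unpen}) implies $\kappa(s^2+c^2/\mu)\le1$, and hence $c\le c_1$. At $c=c_1$, by (\ref{ids}) the minimizing function has
\[
\psi'=\frac1\kappa-\Bigl(\frac1\kappa-s^2\Bigr)\frac V{s^2}.
\]
This lies in $[0,1/\kappa]$ exactly when $V\le s^2/(1-\kappa s^2)$. The conditional density of $U$ given $(Y,\omega)$ is proportional to $q(Y\mid u)\exp\{-(u-c\omega)^2/(2s^2)\}$. Under the concavity assumption it is strongly log-concave with parameter $s^{-2}-\kappa$. The variance bound then follows from the inequality of Brascamp and Lieb (1976). \qed

\medskip
\noindent{\it Proof of Corollary \ref{C3}.} For any solution of (\ref{se}), identity (\ref{ids}) and Cauchy--Schwarz give
\begin{equation}\label{cs}
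a^2/\zeta^2\le\gamma(c),\qquad c^2\le E\{E(B\mid\nu)^2\}=1-\mmse(a^2/\zeta^2).
\end{equation}
The function $\mmse$ is continuous, positive and strictly decreasing, and $\gamma\le\mathcal I/\kappa$. Hence $c_\pen(\kappa-)\le c_0$.

At $c=c_0$, equality in (\ref{cs}) determines the solution up to the scale of $\psi$:
\[
\psi=-m/(\kappa s),\qquad a=\zeta^2=\gamma,\qquad\eta=E(B\mid\nu)/c .
\]
For these functions,
\[
\psi'=\frac c{\kappa s^2}\Bigl(1-\frac V{s^2}\Bigr),\qquad E\psi'=c\gamma,\qquad\eta'=\frac{\Var(B\mid\nu)}c,\qquad E\eta'=\frac{s^2}c .
\]
So (\ref{slope}) holds exactly when $V\le s^2$ and $\Var(B\mid\nu)\le1/\gamma$. The second logarithmic derivatives of the functions in (i) and (ii) are $c^2(V-s^2)/s^4$ and $\gamma\{\gamma\Var(B\mid\nu)-1\}$. The two conditions are therefore (i) and (ii). This proves the first claim.

Now suppose $c_\pen(\kappa-)=c_0$. Take solutions at $\kappa_k\uparrow\kappa$ with $c_k\to c_0$, scaled so that $\zeta^2=\gamma(c_0)$. Here $a>0$, because $\eta$ is nondecreasing and $E(B\eta)>0$. Both inequalities in (\ref{cs}) are asymptotically tight. So $a\to\gamma(c_0)$, and $\psi$ and $\eta$ approach the corresponding conditional means in $L^2$. By Stein's identity, $E\psi'$ and $E\eta'$ converge to the values displayed above.

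The conditional means, and the densities of $\nu$ and of $\omega$ given $Y$, are continuous in the parameters. Along a subsequence, $\psi$ and $\eta$ thus converge almost everywhere to the displayed functions. The bounds (\ref{slope}) pass to the limit, so (i) and (ii) hold. \qed

\section*{References}
{\small
\begin{description}\itemsep0pt
\item Advani, M. and Ganguli, S. (2016). An equivalence between high dimensional Bayes optimal inference and M-estimation. {\it Advances in Neural Information Processing Systems}, 29.
\item Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. {\it Proc. Natl. Acad. Sci.}, 116.
\item Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. {\it Proc. Natl. Acad. Sci.}, 110.
\item Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
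\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\it J. Funct. Anal.}, 22.
\item Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. {\it Ann. Statist.}, 50.
\item Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. {\it Probab. Theory Related Fields}, 166.
\item Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. {\it J. Mach. Learn. Res.}, 22.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. {\it Proc. Natl. Acad. Sci.}, 110.
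\item Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. {\it Geometric Aspects of Functional Analysis}, Springer.
\item Han, D., Xie, J., Liu, J., Sun, L., Huang, J., Jiang, B. and Kong, L. (2022). Inference on high-dimensional single-index models with streaming data. arXiv preprint.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. {\it J. Amer. Statist. Assoc.}, 86.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\it Ann. Statist.}, 17.
\item Neykov, M., Liu, J. S. and Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. {\it J. Mach. Learn. Res.}, 17.
\item Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. {\it IEEE Trans. Inform. Theory}, 62.
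\item Rangan, S. (2011). Generalized approximate message passing for estimation with random linear mixing. {\it IEEE International Symposium on Information Theory}.
\item Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. {\it Proc. Natl. Acad. Sci.}, 116.
\item Taheri, H., Pedarsani, R. and Thrampoulidis, C. (2020). Sharp asymptotics and optimal performance for inference in binary models. {\it AISTATS}.
\item Taheri, H., Pedarsani, R. and Thrampoulidis, C. (2021). Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. {\it AISTATS}.
\item Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized $M$-estimators in high dimensions. {\it IEEE Trans. Inform. Theory}, 64.
\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. {\it Conference on Learning Theory}.
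\end{description}}

\end{document}
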